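\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\title{\LARGE \bf Faithful Dual Decomposition and Average Consensus\\ Without a Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider cost allocation and consensus seeking among strategic agents on a network with no leader. Every trade and every tax is set by a contract that sees a single link and receives no subsidy. For cost allocation with smooth strongly convex costs and compact convex type sets, we determine, on every connected graph, how much money must be destroyed in the worst case to implement the efficient allocation in ex-post Nash equilibria. The answer is the same for exact and asymptotic implementation. It is governed by the blocks of the graph, because in each block every agent must pay a Groves tax on behalf of the entire branch behind him. Whenever any mechanism can make this waste vanish, a leaderless form of dual decomposition can. For scalar quadratic costs with private targets, this happens if and only if the graph has no bridge. Average consensus, in which final positions are visible to neighbors, obeys a different law. The exact average can be implemented without waste if and only if the graph contains a cycle. An arbitrarily close approximation can be implemented, with exact incentives and exact budget balance, on every connected graph with at least three agents.
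\end{abstract}

\section{Introduction}

A main attraction of distributed optimization is that it works on networks in which no node is connected to all the others. When the nodes are strategic, however, the usual way to keep them faithful brings such a node back. A leader receives reports over secure channels, computes a tax for every agent, and absorbs the resulting imbalance.

Tanaka, Farokhi and Langbort \cite{TFL1}, building on Parkes and Shneidman \cite{PS}, showed that a leader can make dual decomposition and average consensus \emph{asymptotically incentive compatible} by charging Groves taxes. In \cite{TFL2} they proved that Groves taxes are also necessary for exact implementation on rich type spaces. They pointed out there that a leader may be difficult to establish and that agents may alter relayed messages, and they left these situations outside their scope. The encrypted consensus protocol of \cite{TKT} still needs a supervisor, and it leaves budget balance open.

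In this paper, we ask on which networks the leader can be removed, and what it costs to remove him on the others. We allow any finite protocol, with arbitrary messages and randomization. The only institution is a contract between each pair of neighbors, which depends on what has crossed their link. A contract can transfer or destroy money, but cannot create it. Money destroyed when everybody is faithful is called \emph{waste}.

For cost allocation with smooth strongly convex costs and compact convex type sets, we give a complete answer. Theorem~\ref{th:nec} shows that the taxes are determined block by block, up to terms that the payer's branch cannot influence. This gives a lower bound on the waste, and Theorem~\ref{th:exact} shows that the bound is sharp on every connected graph. Theorem~\ref{th:dd} gives a leaderless dual decomposition whose waste vanishes whenever this is possible at all. For the costs $\frac12(x_i-\theta_i)^2$ with $\theta_i\in[-1,1]$, the least worst-case waste among $N$ agents is exactly
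\begin{equation}\label{eq:wiener}
\frac{2}{N}\sum_{\text{bridges } e} n_e(N-n_e),
\end{equation}
where $n_e$ is the number of agents on one side of $e$. This is zero on a ring and $(N^2-1)/3$ on a path, while the gains from trade never exceed $N/2$.

For average consensus, each agent's final position is seen by all his neighbors, and this changes the answer. The exact average can be implemented without waste precisely when the graph is not a tree (Theorem~\ref{th:cycle}). If any positive error is tolerated, the obstruction disappears on every connected graph with $N\geq3$ (Theorem~\ref{th:approx}). Thus on trees, which are the networks used for consensus in \cite{TFL1}, asymptotic implementation is strictly more powerful than exact implementation.

Earlier work on mechanisms over networks mostly keeps a central party. Monderer and Tennenholtz \cite{MT} and Renou and Tomala \cite{RT} study when a designer placed at one node can implement whatever he could with direct links, and they obtain forms of $2$-connectivity. The protocols of \cite{SP,PFP} use a trusted bank. Chen and Wang \cite{CW} use balanced payments between neighbors in distributed gradient descent, and bound the gain from two kinds of deviation, namely scaling gradients and adding noise. Efficiency through bilateral contracts is known in Bayesian settings \cite{CR} and with globally verifiable actions \cite{Watson}. The incentive problem closest to ours appears in \cite{DM,AL}, where a single principal can tell different agents different stories. Here every cut vertex has that power.

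\section{A Short Review of Groves Taxes and Blocks}

\subsection{Groves taxes}
Let $V=\{1,\dots,N\}$, $N\geq2$, be the set of agents. Agent $i$ has a private type $\theta_i\in\Theta_i$ and a cost $v_i(x_i;\theta_i)$. Write $\Theta=\prod_i\Theta_i$ and $\theta_D=(\theta_l)_{l\in D}$. For a feasible set $X$, put
$$
J(x;\theta)=\sum_i v_i(x_i;\theta_i),\qquad W(\theta)=\min_{x\in X}J(x;\theta),
$$
and let $x^*(\theta)$ be the minimizer. A Groves tax has the form $\sum_{l\neq i}v_l(x_l^*(\theta);\theta_l)+h_i(\theta_{-i})$. On sufficiently rich or smoothly connected type spaces, these are the only taxes with which a leader can implement $x^*$ \cite{GL,Holm}. Their total is $(N-1)W+\sum_ih_i$. It can be made zero exactly when the mixed difference of $W$ in all $N$ types vanishes, a condition that fails generically \cite{Walker} but holds for quadratic $W$ when $N\geq3$ \cite{GrLo}.

\subsection{Blocks and branches}
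Let $\G=(V,\mathcal{E})$ be a connected simple graph. A \emph{bridge} is a link whose removal disconnects $\G$. A \emph{block} is either a maximal $2$-connected subgraph or a bridge with its two endpoints. We write $|B|$ for the number of vertices of a block $B$.

For $c\in B$, the \emph{branch} $S_{B,c}$ is the set of vertices that remain connected to $c$, including $c$, when the links of $B$ are deleted. Put $D_{B,c}=V\setminus S_{B,c}$. We use the following standard facts.
\begin{itemize}
\item Every link lies in exactly one block, and the incidence graph of vertices and blocks is a tree.
\item The branches $S_{B,c}$, $c\in B$, partition $V$.
\item The sets $D_{B,c}$, $B\ni c$, are the components of $\G-c$. The links from $c$ to $D_{B,c}$ are the links of $B$ at $c$.
\end{itemize}

Let $\HH_B$ be the space of functions $\sum_{c\in B}h_c(\theta_{D_{B,c}})$ with bounded $h_c$. Each summand ignores one branch. Fix a public reference profile $\theta^\circ\in\Theta$. For $c\in B$, let $P_cF$ be obtained from $F:\Theta\to\R$ by resetting the types in $S_{B,c}$ to their reference values, and define
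$$
\Delta_A=\prod_{c\in A}(I-P_c),\qquad \emptyset\neq A\subseteq B .
$$
The $P_c$ commute, so $\Delta_B$ annihilates every function that ignores a branch. Expanding the product shows that $F-\Delta_BF\in\HH_B$ for bounded $F$. Hence, for bounded $F$,
\begin{equation}\label{eq:H}
F\in\HH_B\quad\Longleftrightarrow\quad\Delta_BF=0 .
\end{equation}
In particular, for bounded $\Theta$, a polynomial in $\theta$ of degree less than $|B|$ belongs to $\HH_B$, since each of its monomials ignores a branch.

\section{Leaderless Mechanisms}

A \emph{leaderless mechanism} on $\G$ has finitely many synchronous rounds. In each round, every agent sends a private message on each of his links. The message spaces are arbitrary. The suggested strategy $s_i(\theta_i)$ computes the messages of agent $i$ from his type, the messages he has received, and his own independent random coins. In particular, no keys have been distributed in advance. The \emph{transcript} of a link is the list of all messages sent on it in either direction.

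Every link $\{i,j\}$ has a \emph{contract}, which maps its transcript to a flow $y_{ij}=-y_{ji}\in\R^m$ into $i$ and to taxes $t_{ij}$ and $t_{ji}$, paid by $i$ and $j$ respectively. We require
\begin{equation}\label{eq:nosub}
t_{ij}+t_{ji}\geq0
\end{equation}
for every transcript, and say that the link \emph{burns} $t_{ij}+t_{ji}$. Contracts are binding, but whoever enforces one, for instance a meter on the line, sees no other link. The allocation and the net cost of agent $i$ are
$$
x_i=\sum_jy_{ij},\qquad u_i=v_i(x_i;\theta_i)+\sum_jt_{ij}.
$$
We write $t_{B,c}$ for the total tax paid by $c$ on the links of $B$. A run is \emph{honest} if everybody follows the suggested strategy. In randomized mechanisms all maps are measurable, and taxes in honest runs are integrable.

\begin{definition}
A leaderless mechanism is \emph{$\epsilon$-faithful} if, for every $\theta\in\Theta$, no agent can lower his expected net cost by more than $\epsilon$ by changing his strategy while the others follow theirs. It is \emph{$\epsilon$-efficient} if $\E J(x;\theta)\leq W(\theta)+\epsilon$ in the honest run at every $\theta$. Its \emph{waste} is the supremum over $\theta$ of the expected total amount burnt in the honest run.
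\end{definition}

We drop $\epsilon$ when it is zero. Faithfulness is the ex-post Nash requirement of \cite{TFL1}, and sequences with $\epsilon\to0$ correspond to asymptotic incentive compatibility. As in \cite{TFL1}, only unilateral deviations are considered and participation is compulsory.

\section{Cost Allocation Without a Leader}

Consider the problem
\begin{equation}\label{eq:prob}
\min\ \sum_{i=1}^Nv_i(x_i;\theta_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=0,\quad x_i\in\R^m .
\end{equation}
Its feasible set $X$ is exactly the set of allocations that flows can produce. The constraint $\sum_iR_ix_i=r$ of \cite{TFL1} reduces to this form when every $R_i$ has full row rank, by taking $R_ix_i-r/N$ as the new variable and minimizing out the rest. The following assumption is in force in Sections IV--VI.

\begin{assumption}\label{as}
Each $\Theta_i$ is a compact convex subset of a Euclidean space. Each $v_i$ is continuous, is differentiable and $\mu$-strongly convex in $x_i$, and satisfies
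$$
\|\nabla v_i(z;\theta_i)-\nabla v_i(z';\theta_i')\|\leq L\big(\|z-z'\|+\|\theta_i-\theta_i'\|\big).
$$
\end{assumption}

Since $\nabla J(x^*(\theta);\theta)$ is orthogonal to the subspace $X$, we have for $x\in X$
\begin{gather}
\tfrac\mu2\|x-x^*(\theta)\|^2\leq J(x;\theta)-W(\theta)\leq\tfrac L2\|x-x^*(\theta)\|^2,\label{eq:quad}\\
\|x^*(\theta)-x^*(\theta')\|\leq(L/\mu)\|\theta-\theta'\|.\label{eq:lip}
\end{gather}

\begin{example}
Let $N=3$, $\Theta_i=[-1,1]$ and $v_i=\frac12(x_i-\theta_i)^2$. Then $x_i^*=\theta_i-\bar\theta$, where $\bar\theta$ is the average type. A leader can use the balanced Groves taxes
$$
t_i=\bar\theta^2-\tfrac16(\theta_j^2+\theta_k^2)-\tfrac23\theta_j\theta_k,\quad\{i,j,k\}=V.
$$
Now place the agents on the path $1$--$2$--$3$. Let agent $2$ relay the types, and let agents $1$ and $3$ pay their taxes to him. At $\theta=(0,\frac12,\frac12)$, he can tell agent $1$ that $(\theta_2,\theta_3)=(0,1)$. No allocation changes, and he collects an extra $1/12$. We shall see that every faithful and efficient mechanism on this path has waste at least $8/3$, and that adding the link $\{1,3\}$ makes zero waste possible.
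\end{example}

Call a family of functions $R_B:\Theta\to\R$, one for each block, \emph{admissible} if
$$
R_B\geq0\quad\text{and}\quad R_B-(|B|-1)W\in\HH_B .
$$
Thus $R_B$ is the surplus of a deficit-free Groves mechanism for the society whose members are the branches of $B$. Define
$$
\omega(\G)=\inf_{(R_B)\text{ admissible}}\ \sup_{\theta\in\Theta}\ \sum_BR_B(\theta).
$$

\begin{theorem}\label{th:nec}
Under Assumption~\ref{as}, there is a constant $C$, depending only on $N$, $\mu$, $L$ and the diameter of $\Theta$, with the following property. Let a leaderless mechanism be $\epsilon$-faithful and $\epsilon$-efficient, $0\leq\epsilon\leq1$. Then for every block $B$ and $c\in B$, with $D=D_{B,c}$, there is a function $h_{B,c}$ such that in honest runs
\begin{equation}\label{eq:branch}
\Big|\E\Big[t_{B,c}-\sum_{l\in D}v_l(x_l;\theta_l)\Big]-h_{B,c}(\theta_D)\Big|\leq C\sqrt\epsilon .
\end{equation}
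Moreover, the waste is at least $\omega(\G)-C\sqrt\epsilon$.
\end{theorem}

\begin{proof}
Let $S=S_{B,c}$, and let $\Phi(\theta)$ be the expectation in \eqref{eq:branch}. Take profiles $\theta,\theta'$ with $\theta_D=\theta_D'$. We splice two honest runs at $c$, in the manner of \cite{FLM}.

Suppose that the true profile is $\theta$, and let $c$ run two simulations. In the first, he plays all agents of $S$, himself included, with types $\theta'_S$, and uses this simulation on his links to $D$. In the second, he plays himself and all agents of $D$ with the types in $\theta$, and uses it on his remaining links. This is a legitimate deviation at $\theta$, since faithfulness quantifies over all pairs of a profile and a strategy.

Every link between $D$ and $S$ ends at $c$. Hence the first simulation and the real agents of $D$ together form an honest run at $\theta'$. Call its allocation $x'$. The second simulation and the real agents of $S\setminus\{c\}$ form an honest run at $\theta$, with allocation $x$. The real allocation $z\in X$ is
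$$
z_l=x_l'\ \ (l\in D),\quad z_l=x_l\ \ (l\in S\setminus\{c\}),\quad z_c=-\sum_{l\neq c}z_l .
$$
The expected taxes of $c$ outside $B$ are the same as under honest play. Let $t_{B,c}$ and $t'_{B,c}$ be his taxes in $B$ in the two runs. Faithfulness gives
$$
\E[v_c(x_c;\theta_c)+t_{B,c}]\leq\E[v_c(z_c;\theta_c)+t'_{B,c}]+\epsilon .
$$
Using $\theta_D=\theta'_D$, then $J(x;\theta)\geq W(\theta)$ and \eqref{eq:quad}, we obtain
\begin{align*}
\Phi(\theta)-\Phi(\theta')&\leq\E J(z;\theta)-\E J(x;\theta)+\epsilon\\
&\leq\tfrac L2\,\E\|z-x^*(\theta)\|^2+\epsilon .
\end{align*}
The components of $z-x^*(\theta)$ sum to zero, so
$$
\|z-x^*(\theta)\|^2\leq N\big(\|x-x^*(\theta)\|^2+\|x'-x^*(\theta)\|^2\big).
$$
By $\epsilon$-efficiency, \eqref{eq:quad} and \eqref{eq:lip}, the bracket has expectation at most $6\epsilon/\mu+2(L/\mu)^2\|\theta-\theta'\|^2$. The roles of $\theta$ and $\theta'$ can be exchanged, and therefore
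$$
|\Phi(\theta)-\Phi(\theta')|\leq C_1\big(\epsilon+\|\theta-\theta'\|^2\big).
$$
Cut the segment from $\theta$ to $(\theta^\circ_S,\theta_D)$ into $k$ equal pieces. With $h_{B,c}=P_c\Phi$, this yields
$$
|\Phi-h_{B,c}|\leq C_1\big(k\epsilon+(\operatorname{diam}\Theta)^2/k\big).
$$
Taking $k=\lceil\epsilon^{-1/2}\rceil$, or $k\to\infty$ if $\epsilon=0$, proves \eqref{eq:branch}.

For the second claim we may assume that the waste is finite. Let $\rho_B(\theta)=\E\sum_{c\in B}t_{B,c}$. This is the expected amount burnt on the links of $B$, so it is nonnegative and bounded. Every agent belongs to $D_{B,c}$ for exactly $|B|-1$ vertices $c\in B$. Summing \eqref{eq:branch} and using $\epsilon$-efficiency gives
$$
\Big|\rho_B-(|B|-1)W-\sum_{c\in B}h_{B,c}\Big|\leq C_2\sqrt\epsilon .
$$
Thus $\sum_ch_{B,c}$ is bounded, and it lies in $\HH_B$ by \eqref{eq:H}. The functions $R_B=(|B|-1)W+\sum_ch_{B,c}+C_2\sqrt\epsilon$ are admissible and satisfy $R_B\leq\rho_B+2C_2\sqrt\epsilon$. There are fewer than $N$ blocks, so summing over $B$ completes the proof.
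\end{proof}

\begin{remark}
With a leader, incentives constrain only the total tax of an agent, and its free term may depend on all other types. Theorem~\ref{th:nec} constrains his tax in each block separately, and the free term must ignore his whole branch. The constant $C$ does not depend on the number of rounds, the messages, or the size of the fines.
\end{remark}

\section{Faithful Implementation of Dual Decomposition Without a Leader}

We now show that Theorem~\ref{th:nec} describes the only obstruction. It is convenient to imagine first a public board. A \emph{board algorithm} has finitely many stages. At each stage, every agent posts an entry that is a function of his type and of the earlier stages. A completed board $\beta$ is \emph{true on} $D\subseteq V$ if every entry of every $l\in D$ is the one prescribed by his true type and the earlier stages of $\beta$. The honest board is the one that is true on $V$.

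Suppose that each board determines an allocation $x(\beta)\in X$ and amounts $\tau_{B,c}(\beta)$. Call $\beta$ \emph{acceptable} if these quantities are bounded by a given constant $M_0$ and $\sum_{c\in B}\tau_{B,c}(\beta)\geq0$ for every $B$.

An acceptable board is \emph{settled} as follows. The allocation is routed along a fixed spanning tree of $\G$. In each block we fix a rooted spanning tree. Every nonroot vertex pays his parent the sum of the $\tau_{B,c}$ over his subtree, and the root burns $\sum_{c\in B}\tau_{B,c}$ on one of his links in $B$. Then \eqref{eq:nosub} holds, $t_{B,c}=\tau_{B,c}$, and all flows and taxes are bounded in terms of $N$ and $M_0$.

Algorithm~\ref{alg} replaces the board by private copies. Comparing copies and punishing any disagreement is a familiar device; see \cite{MT,SP,GoLi}.

\begin{algorithm}[t]
\caption{Leaderless execution of a board algorithm}
\label{alg}
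\begin{algorithmic}
\REQUIRE Board algorithm, bound $M_0$, fine $M$
\ENSURE Flows and taxes on every link
\FOR{each stage}
\STATE Each agent computes his entry from his own copy;
\STATE Entries are forwarded along a spanning tree for $N-1$ rounds, malformed ones being replaced by a default;
\ENDFOR
\STATE Neighbors exchange their copies. An agent who receives a copy different from his own becomes alarmed;
\FOR{$N-1$ rounds}
\STATE Alarmed agents send an alarm on all their links. Whoever receives one becomes alarmed;
\ENDFOR
\STATE A link is \emph{void} if an alarm crossed it, or if its two copies differ or are not acceptable;
\STATE A void link has no flow and charges $M$ to both ends;
\STATE Any other link executes its part of the settlement of the board that it carries;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem}
Suppose that only $c$ deviates in Algorithm~\ref{alg} and that no link at $c$ is void. Then, for every block $B\ni c$, all links of $B$ at $c$ carry the same board $\beta^B$, and $\beta^B$ is true on $D_{B,c}$.
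\end{lemma}

\begin{proof}
The set $D=D_{B,c}$ is connected and its members are honest. If one of them were alarmed by the exchange of copies, an alarm would cross a link at $c$ within $|D|\leq N-1$ rounds. Hence all agents of $D$ hold the same copy, which is the one carried by their links to $c$. Each of them computed his own entries from this copy, so it is true on $D$.
\end{proof}

\begin{proposition}\label{pr:suff}
Suppose that honest boards are acceptable and satisfy $J(x(\beta);\theta)\leq W(\theta)+\epsilon$. Suppose also that there are functions $h_{B,c}$ such that, whenever $\beta$ is true on $D=D_{B,c}$,
\begin{equation}\label{eq:tau}
\tau_{B,c}(\beta)=\sum_{l\in D}v_l(x_l(\beta);\theta_l)+h_{B,c}(\theta_D).
\end{equation}
Then, for $M$ large enough, Algorithm~\ref{alg} is $\epsilon$-faithful and $\epsilon$-efficient, and block $B$ burns $\sum_{c\in B}\tau_{B,c}$ in honest runs.
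\end{proposition}

\begin{proof}
No link is void in an honest run, so only faithfulness needs a proof. Allocations and the taxes on nonvoid links are bounded independently of $M$. For large $M$, a deviator $c$ with a void link is therefore worse off than under honest play.

If he has no void link, Lemma~\ref{lem} applies. Put $z_l=x_l(\beta^B)$ for $l\in D_{B,c}$ and $B\ni c$. The settlement of $\beta^B$ sends the flow $-\sum_{l\in D_{B,c}}z_l$ into $c$ through the links of $B$. His allocation is thus $z_c=-\sum_{l\neq c}z_l$, and $z\in X$. By \eqref{eq:tau}, his net cost equals
$$
J(z;\theta)+\sum_{B\ni c}h_{B,c}(\theta_{D_{B,c}}).
$$
The second term does not depend on his strategy. The first is at least $W(\theta)$, and it is at most $W(\theta)+\epsilon$ under honest play.
\end{proof}

\begin{theorem}\label{th:exact}
Under Assumption~\ref{as}, on every connected graph, $\omega(\G)$ is the infimum of the waste of faithful and efficient leaderless mechanisms. It is also the limit, as $\epsilon\to0$, of the infimum over $\epsilon$-faithful and $\epsilon$-efficient ones. Moreover, the following are equivalent.
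\begin{itemize}
\item[(1)] $\omega(\G)=0$.
\item[(2)] $\Delta_BW=0$ for every block $B$.
\item[(3)] Some deterministic leaderless mechanism is faithful, efficient, and has zero waste.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(R_B)$ be admissible, and write $R_B=(|B|-1)W+\sum_ch_{B,c}$ with bounded $h_{B,c}$. Let the agents post their types, so that a board is a profile $\beta\in\Theta$. Set $x(\beta)=x^*(\beta)$ and
$$
\tau_{B,c}(\beta)=\sum_{l\in D_{B,c}}v_l(x_l^*(\beta);\beta_l)+h_{B,c}(\beta_{D_{B,c}}).
$$
Then $\sum_c\tau_{B,c}=R_B\geq0$, and Proposition~\ref{pr:suff} applies with $\epsilon=0$. The waste is $\sup_\theta\sum_BR_B$. Together with Theorem~\ref{th:nec}, this proves the first two assertions.

If (1) holds, there are admissible families with arbitrarily small $\sup R_B$. Since $\Delta_BR_B=(|B|-1)\Delta_BW$, (2) follows. If (2) holds, then $R_B=0$ is admissible by \eqref{eq:H}, which gives (3). Finally, (3) implies (1) by Theorem~\ref{th:nec}.
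\end{proof}

\begin{remark}
In (3), no money needs to be burnt even after a deviation. Number and orient the links, and fix a unit vector $d$. Let the $k$-th link, when void, carry no taxes and the flow $2^kMd$. A nonempty signed sum of distinct powers of two is nonzero. Hence the allocation of an agent with a void link, and with it his cost, grows without bound as $M\to\infty$. In either version, we do not claim that the punishment is sequentially rational.
\end{remark}

The mechanism above asks for types and solves \eqref{eq:prob} at every node. Dual decomposition avoids both. One \emph{run} starts from $p^0=0$ and performs, for $k=0,\dots,n$,
\begin{subequations}\label{eq:dd}
\begin{align}
\hat x_i^k&=\argmin_z\ \big(v_i(z;\theta_i)+(p^k)^\top z\big),\\
p^{k+1}&=p^k+\frac\mu N\sum_j\hat x_j^k .
\end{align}
\end{subequations}
Agent $i$ posts the demands $\hat x_i^k$. He then posts his cost at $x_i=\hat x_i^n-\frac1N\sum_j\hat x_j^n$. Prices and the point $x\in X$ are computed from the board.

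The dual function is $(N/L)$-strongly concave and has an $(N/\mu)$-Lipschitz gradient. Hence the price error contracts by the factor $1-\mu/L$ at each step. By \eqref{eq:quad} and compactness of $\Theta$, an honest run ends with
$$
J(x;\theta)-W(\theta)\leq\epsilon_n:=C_0(1-\mu/L)^{2n},
$$
where $C_0$ does not depend on $\theta$ or $n$.

\begin{theorem}\label{th:dd}
Under Assumption~\ref{as}, choose a nonempty set $A_B\subseteq B$ for each block, and put $\delta_B=\sup_\theta|\Delta_{A_B}W|$. For every $n\geq1$ there is an $\epsilon_n$-faithful and $\epsilon_n$-efficient leaderless mechanism whose board consists of $1+\sum_B(2^{|A_B|}-1)$ runs of \eqref{eq:dd}, and whose waste is at most
$$
2\sum_B(|B|-1)\big(\delta_B+2^{|A_B|}\epsilon_n\big).
$$
In particular, if $\omega(\G)=0$, the choice $A_B=B$ makes the waste vanish geometrically in $n$.
\end{theorem}

\begin{proof}
The first run involves everybody and defines $x(\beta)$. For each $B$ and each nonempty $A\subseteq A_B$, we make a further run in which the agents of $\bigcup_{c\in A}S_{B,c}$ take no part. Their demands and costs are computed from the public types $\theta^\circ$ instead. Let $W_{B,A}$ be the sum of the $N$ final costs in this run, and put $\kappa_B=(|B|-1)(\delta_B+2^{|A_B|}\epsilon_n)$.

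Define $\tau_{B,c}$ as the sum of the costs posted by the agents of $D_{B,c}$ in the first run, plus
\begin{equation}\label{eq:rebate}
\frac{\kappa_B}{|B|}+(|B|-1)\sum_{\substack{\emptyset\neq A\subseteq A_B\\ \min A=c}}(-1)^{|A|}W_{B,A}.
\end{equation}
Only agents of $D_{B,c}$ take part in the runs that appear in \eqref{eq:rebate}. On a board that is true on $D_{B,c}$, this expression is therefore a function of $\theta_{D_{B,c}}$, and \eqref{eq:tau} holds.

On the honest board, the total cost in the first run is within $\epsilon_n$ of $W$, and $W_{B,A}$ is within $\epsilon_n$ of $(\prod_{c\in A}P_c)W$. Hence
$$
\sum_{c\in B}\tau_{B,c}=\kappa_B+(|B|-1)(\Delta_{A_B}W+r_B),
$$
with $|r_B|\leq2^{|A_B|}\epsilon_n$. This sum lies in $[0,2\kappa_B]$. Honest boards are thus acceptable for large $M_0$, and Proposition~\ref{pr:suff} applies. The last assertion follows from Theorem~\ref{th:exact}.
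\end{proof}

\section{The Price of Removing the Leader}

We next evaluate $\omega(\G)$. Consider first agents whose private information is a target, such as an electrical load:
\begin{equation}\label{eq:shift}
m=1,\quad\Theta_i=[-1,1],\quad v_i(x_i;\theta_i)=f_i(x_i-\theta_i).
\end{equation}
Here the $f_i$ are known, $\mu$-strongly convex, and have $L$-Lipschitz derivatives. Then $W(\theta)=\Psi(\sum_i\theta_i)$, where
$$
\Psi(s)=\min\Big\{\sum_if_i(z_i):\sum_iz_i=-s\Big\}
$$
is $(\mu/N)$-strongly convex. For a bridge $e$ with $n_e$ agents on one side, put
$$
\Gamma_e=\Psi(N)+\Psi(-N)-\Psi(N-2n_e)-\Psi(2n_e-N).
$$
Strong convexity gives $\Gamma_e\geq4\mu n_e(N-n_e)/N$.

\begin{corollary}\label{cor:bridge}
For the costs \eqref{eq:shift}:
\begin{itemize}
\item[(1)] $\omega(\G)=0$ if and only if $\Psi$ is, on $[-N,N]$, a polynomial of degree less than $\min_B|B|$.
\item[(2)] $\omega(\G)\geq\frac12\sum_{\text{bridges }e}\Gamma_e$, with equality if $\G$ is a tree or if all $f_i$ are quadratic.
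\end{itemize}
\end{corollary}

\begin{proof}
(1) If $\Psi$ is such a polynomial, then $W\in\HH_B$ for every $B$. Conversely, suppose that $W\in\HH_B$. Start from $\theta=(s/N)\mathbf1$ with $|s|<N$, and take differences with a small step $\eta$ in each of the types $\theta_c$, $c\in B$. This annihilates $\HH_B$. So the $|B|$-th difference of $\Psi$ at $s$ vanishes for $0<\eta\leq1-s/N$. The $|B|$-th distributional derivative of $\Psi$ is then zero on $(-N,N)$, as required.

(2) Let $B$ be a bridge $e$ with sides $S$ and $D$. An admissible $R_B$ differs from $W$ by a function of $\theta_S$ plus a function of $\theta_D$. Therefore
$$
R_B(\mathbf1)+R_B(-\mathbf1)-R_B(\mathbf1_S,-\mathbf1_D)-R_B(-\mathbf1_S,\mathbf1_D)=\Gamma_e,
$$
and $R_B(\mathbf1)+R_B(-\mathbf1)\geq\Gamma_e$. Summing over bridges gives the lower bound.

For equality, it suffices to find an admissible $R_B\leq\Gamma_e/2$ for each bridge. Indeed, a tree has no other blocks, and for quadratic $f_i$ the other blocks can take $R_B=0$. This is the approximation problem of Rivlin and Sibner \cite{RS}, and we include a solution. Let $a\in[-n_e,n_e]$ and $b\in[-n',n']$ be the sums of the types on the two sides, where $n'=N-n_e$. The function
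$$
\psi(b)=\Psi(b+n_e)-\Psi(b-n_e)
$$
is continuous and nondecreasing, with $\psi(n')-\psi(-n')=\Gamma_e$. Choose $b_0$ so that $\psi(b_0)$ is the midpoint of its range. Set $\alpha(b)=-n_e$ for $b\geq b_0$ and $\alpha(b)=n_e$ otherwise, and define
\begin{align*}
R_B={}&\big[\Psi(a+b)-\Psi(a+b_0)\big]\\
&-\big[\Psi(\alpha(b)+b)-\Psi(\alpha(b)+b_0)\big].
\end{align*}
Then $R_B-W\in\HH_B$. By convexity, the first bracket is monotone in $a$ and is smallest at $a=\alpha(b)$. Hence $0\leq R_B\leq|\psi(b)-\psi(b_0)|\leq\Gamma_e/2$.
\end{proof}

For $f_i(z)=z^2/2$ we have $\Psi(s)=s^2/(2N)$, which gives \eqref{eq:wiener}. On any tree this is at least $2(N-1)^2/N\geq N/2$. The worst-case waste is then at least the largest possible gain from trade.

On a $2$-connected graph the branches are single agents, so $\omega(\G)$ equals the least worst-case surplus of a leader who uses deficit-free Groves taxes. For general costs it need not be zero, but a fixed number of runs makes it small. This is in the spirit of the rebates of Bailey \cite{Bailey}. Put
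$$
\phi_i(p;\theta_i)=\min_z\ \big(v_i(z;\theta_i)+p^\top z\big).
$$

\begin{corollary}
Fix $m$, $L$ and $k\geq3$. Suppose that the $\phi_i$ are $C^{k+1}$ in $p$, and that on each ball their derivatives of orders $1,\dots,k+1$ are bounded uniformly in $i$, $\theta_i$ and $N$. Then, on every $2$-connected graph with $N\geq k$, the mechanism of Theorem~\ref{th:dd} with $2^k$ runs has waste $O(N^{2-k})$ once $n$ is large enough.
\end{corollary}

\begin{proof}
Let $A$ be any set of $k$ agents and fix $\theta$. For $\eta\in[0,1/N]^A$, let $w(\eta)$ be the maximum over $p$ of
\begin{multline*}
\frac1N\sum_{l\notin A}\phi_l(p;\theta_l)\\
+\sum_{c\in A}\Big[\eta_c\phi_c(p;\theta_c)+\Big(\frac1N-\eta_c\Big)\phi_c(p;\theta_c^\circ)\Big].
\end{multline*}
This is a convex combination of $(1/L)$-strongly concave functions whose gradients at $0$ are uniformly bounded. Its maximizer therefore lies in a fixed ball, and the inverse of its Hessian has norm at most $L$. By the implicit function theorem, the derivatives of $w$ of order $k$ are bounded uniformly in $N$, $\theta$ and $\eta$.

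By strong duality, the values of $Nw$ at the corners of the box are the $2^k$ values of $W$ that occur in $\Delta_AW$. Thus
$$
\Delta_AW=N\int_{[0,1/N]^A}\Big(\prod_{c\in A}\partial_c\Big)w\ d\eta=O(N^{1-k}).
$$
Apply Theorem~\ref{th:dd} to the single block, with $A_B=A$.
\end{proof}

The contracts in Algorithm~\ref{alg} are discontinuous. One might hope to replace them by smooth ones, such as prices times quantities plus quadratic penalties. For exact implementation this fails even on the complete graph.

\begin{proposition}\label{pr:smooth}
Consider a deterministic leaderless mechanism whose messages range over Euclidean spaces. Suppose that its suggested strategies are locally Lipschitz in the type and the received messages, and that its contracts are differentiable. If it is faithful, efficient and has zero waste, then $W$ is a sum of functions of the individual types. In particular, no such mechanism exists for the costs \eqref{eq:shift}.
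\end{proposition}

\begin{proof}
Fix $\theta$, and regard each net cost $u_l(\sigma;\theta_l)$ as a differentiable function of the vector $\sigma$ of all messages. By \eqref{eq:nosub}, $\sum_lu_l\geq W(\theta)$ everywhere, with equality at the honest vector $\sigma(\theta)$. Hence $\sum_l\nabla u_l=0$ there.

We claim that $\nabla u_l=0$ at $\sigma(\theta)$ for every $l$. We argue backwards over the rounds. Suppose that all derivatives with respect to messages of later rounds vanish, and take a message from $i$ to $j$ in the present round. Let $i$ add $\eta d$ to it and keep all his other messages at their honest values. The later messages of the other agents change by $O(\eta)$, which changes $u_i$ by $o(\eta)$. Faithfulness therefore forces the derivative of $u_i$ with respect to the chosen message to vanish. Only $u_i$ and $u_j$ depend on that message, and their derivatives sum to zero. This proves the claim.

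The map $\theta\mapsto\sigma(\theta)$ is locally Lipschitz. So $u_l(\sigma(\theta);\theta_l)$ has derivative zero along every segment on which $\theta_l$ is constant, and it depends on $\theta_l$ alone. These functions sum to $W$. For \eqref{eq:shift} this is impossible, since $\Psi$ is strictly convex.
\end{proof}

\section{Faithful Average Consensus Without a Leader}

We now turn to the consensus problem of \cite{TFL1}, with $\Theta_i=[-1,1]$ and $v_i=(x_i-\theta_i)^2$. There are no flows. After the last round, each agent freely chooses a position $x_i\in\R$. His neighbors see it, in the sense that it is appended to the transcripts of all his links. Taxes, faithfulness and waste are defined as before. The agents have no intrinsic preference for agreement.

A cut vertex can still tell different stories on different sides, but he can occupy only one position. This restricts the deviation used in Theorem~\ref{th:nec}.

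\begin{theorem}\label{th:cycle}
On a connected graph $\G$, there is a faithful leaderless mechanism with zero waste whose honest runs end with $x_1=\dots=x_N=\bar\theta$ almost surely if and only if $\G$ contains a cycle.
\end{theorem}

\begin{proof}
Suppose that $\G$ contains a cycle, so that some block $B_0$ has at least three vertices. Choose numbers $\lambda_{B,c}$ such that
$$
\sum_{B\ni c}\lambda_{B,c}=0\quad\text{and}\quad\sum_{c\in B}\lambda_{B,c}=(|B|-1)N
$$
for all $c\in V$ and all $B\neq B_0$, respectively. The unknowns are the edges of the incidence tree of vertices and blocks, and there is one equation at each node other than $B_0$. The system can thus be solved from the leaves towards $B_0$. Define
$$
\tau_{B,c}(\theta)=\sum_{l\in D_{B,c}}(\bar\theta-\theta_l)^2+\lambda_{B,c}\bar\theta^2+h_{B,c}(\theta_{D_{B,c}}).
$$
Without the last terms, the sum over $c\in B$ is $(|B|-1)\sum_l\theta_l^2$ for $B\neq B_0$, and it is a quadratic polynomial for $B=B_0$. In both cases it lies in $\HH_B$. We can therefore choose bounded $h_{B,c}$ with $\sum_{c\in B}\tau_{B,c}=0$.

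Run Algorithm~\ref{alg} with types as entries, and let each agent move to the average of his copy. Declare a link void also when an endpoint is not at the average of the board it carries. Since $v_c\geq0$, a deviator $c$ with a void link loses when $M$ is large. Otherwise, all the boards $\beta^B$ of Lemma~\ref{lem} have average $x_c$. The terms $\lambda_{B,c}x_c^2$ cancel, and his net cost is $\sum_l(x_c-\theta_l)^2$ plus a constant. Honest play minimizes it.

Now let $\G$ be a tree, and suppose that such a mechanism exists. Let $T_{ij}(\theta)=\E t_{ij}$ in the honest run. Zero waste means $T_{ij}=-T_{ji}$. Let $D_{ij}$ be the component of $\G-i$ that contains the neighbor $j$. Suppose that profiles $\theta^j$ agree with $\theta$ on $D_{ij}$ and all have the same average $x'$. Then $i$ can simulate the run at $\theta^j$ towards each $j$ and move to $x'$. Hence
\begin{equation}\label{eq:tree}
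(\bar\theta-\theta_i)^2+\sum_jT_{ij}(\theta)\leq(x'-\theta_i)^2+\sum_jT_{ij}(\theta^j).
\end{equation}

First take $x'=\bar\theta$ and change only one of the profiles. By symmetry, \eqref{eq:tree} shows that $T_{ij}$ depends on the types outside $D_{ij}$ only through their sum. The same holds for $T_{ji}=-T_{ij}$ and the types inside $D_{ij}$. Thus $T_{ij}=F_{ij}(s,b_j)$, where $s=\sum_l\theta_l$ and $b_j=\sum_{l\in D_{ij}}\theta_l$.

Next take every $\theta^j$ equal to $\theta'=(\theta_i',\theta_{-i})$, and put $\Phi=\sum_jT_{ij}-\sum_{l\neq i}(\bar\theta-\theta_l)^2$. Then \eqref{eq:tree} reads $\Phi(\theta)-\Phi(\theta')\leq(\theta_i-\theta_i')^2/N$. So $\Phi$ does not depend on $\theta_i$, and
\begin{equation}\label{eq:vertex}
\sum_jF_{ij}(s,b_j)=\frac{N-1}{N^2}s^2-\frac{2s}N\sum_jb_j+h_i(\theta_{-i}).
\end{equation}

Let $\eta=1/2$, and set every type that is not mentioned to zero. Define $K_{ij}=F_{ij}(2\eta,0)-2F_{ij}(\eta,0)+F_{ij}(0,0)$. Evaluating \eqref{eq:vertex} at $\theta_i=0,\eta,2\eta$ gives
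\begin{equation}\label{eq:K}
\sum_jK_{ij}=2(N-1)\eta^2/N^2 .
\end{equation}
Now add \eqref{eq:vertex} at $(\theta_i,\theta_j)=(\eta,\eta),(0,\eta),(2\eta,0),(\eta,0)$ with signs $+,-,-,+$. The other links and $h_i$ cancel, and the right side is $-2\eta^2/N$. Adding $K_{ij}$ to both sides, we get
\begin{multline}\label{eq:mixed}
F_{ij}(2\eta,\eta)-F_{ij}(\eta,\eta)-F_{ij}(\eta,0)+F_{ij}(0,0)\\
=K_{ij}-2\eta^2/N .
\end{multline}
The left side is the mixed difference of $T_{ij}$ over $(\theta_i,\theta_j)\in\{0,\eta\}^2$, so it changes sign when $i$ and $j$ are exchanged. Summing \eqref{eq:mixed} over the $2(N-1)$ ordered pairs of neighbors and using \eqref{eq:K} yields
$$
0=\frac{2(N-1)\eta^2}{N}-\frac{4(N-1)\eta^2}{N},
$$
which is a contradiction.
\end{proof}

The obstruction on trees comes from the many profiles that share one average. It can be removed by letting the last digits of the meeting point identify the profile.

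\begin{theorem}\label{th:approx}
Let $\G$ be connected, $N\geq3$ and $\delta>0$. There is a deterministic faithful leaderless mechanism with finite message sets whose honest runs end with all agents at one point within $\delta$ of $\bar\theta$. It satisfies $t_{ij}+t_{ji}=0$ on every transcript.
\end{theorem}

\begin{proof}
Take an integer $n\geq2/\delta$, let $Q=\{k/n:k\in\mathbb Z,\ |k|\leq n\}$, and let $q_i\in Q$ be nearest to $\theta_i$. Choose positive weights with $\sum_i|w_i-1/N|\leq1/n$ such that $\xi(q)=\sum_iw_iq_i$ is injective on $Q^N$. Only finitely many hyperplanes have to be avoided. Then $|\xi(q)-\bar\theta|\leq\delta$. Put
$$
\tau_i(q)=w_iq_i^2-\xi(q)^2+h_i(q_{-i}).
$$
Since $N\geq3$, every quadratic monomial ignores an agent, so the $h_i$ can be chosen with $\sum_i\tau_i=0$. As a function of $q_i$,
\begin{equation}\label{eq:grid}
(\xi(q)-\theta_i)^2+\tau_i(q)=w_i(q_i-\theta_i)^2+\text{const}.
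\end{equation}

We use only the links of a spanning tree. Each agent sends to each neighbor his own value together with the lists received from his other neighbors. After at most $N-1$ rounds, the two lists sent on a link $e=\{i,j\}$ form a profile $q^e$. Under the contract, $i$ pays $j$ the sum of $\tau_l(q^e)$ over the agents $l$ on the side of $i$. In addition, an endpoint who is not at $\xi(q^e)$ pays $M$ to the other. If all links at $i$ show the same profile $q$, his taxes apart from fines add up to $\tau_i(q)$.

The links of an agent who follows the protocol always show a single profile, whatever the others do. He moves to its image under $\xi$ and is never fined. A lone deviator $c$ therefore collects no fines, and for large $M$ he loses by paying one. To pay none, he needs $\xi(q^e)=x_c$ on all his links. By injectivity, they then show one profile. On each link, the values from the far side are the honest ones. Hence this profile is $(q_c',q_{-c})$ for some $q_c'\in Q$, and \eqref{eq:grid} shows that he gains nothing.
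\end{proof}

\begin{remark}
This mechanism needs positions to be read to at least $N\log_2(2n+1)$ bits. A standard polynomial fingerprint reduces this to $O(\log(nN))$ bits, at the price of being only $O(1/(nN))$-faithful. Use $w_i=1/N$ and the least prime $P>2\max(n,N)$. After the lists have been sent, a fixed leaf draws $r\in\{0,\dots,P-1\}$ uniformly, and $r$ is relayed along the tree. Each link prescribes the position
$$
\bar q+\frac{r+PH}{nNP^2},\qquad H=\sum_l(nq_l)r^l\bmod P,
$$
from which $r$ and $H$ can be read off. An agent whose links show two different profiles is not a leaf. He is fined with probability at least $1-N/P>1/2$, since a nonzero polynomial of degree at most $N$ has at most $N$ roots modulo $P$. Any other deviation that avoids fines is covered by \eqref{eq:grid}, up to a shift in position of less than $1/(nN)$.
\end{remark}

\section{Conclusions}
We determined when bilateral contracts can replace the leader in the faithful implementation of dual decomposition and average consensus. For smooth strongly convex cost allocation with compact convex type sets, each block must finance a Groves mechanism among its branches, and passing to asymptotic implementation does not lower the waste. For average consensus with visible final positions, one cycle is necessary and sufficient for the exact average, and three connected agents suffice for any positive tolerance. Coalitions, voluntary participation and the privacy of posted demands are not addressed by these results.

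\begin{thebibliography}{99}

\bibitem{TFL1} T. Tanaka, F. Farokhi, and C. Langbort, ``A faithful distributed implementation of dual decomposition and average consensus algorithms,'' arXiv:1304.3063, 2013.

\bibitem{PS} D. C. Parkes and J. Shneidman, ``Distributed implementations of Vickrey--Clarke--Groves mechanisms,'' in \emph{Proc. AAMAS}, 2004.

\bibitem{TFL2} T. Tanaka, F. Farokhi, and C. Langbort, ``Faithful implementations of distributed algorithms and control laws,'' arXiv:1309.4372, 2013.

\bibitem{TKT} K. Teranishi, K. Kogiso, and T. Tanaka, ``Faithful and privacy-preserving implementation of average consensus,'' arXiv:2503.09381, 2025.

\bibitem{MT} D. Monderer and M. Tennenholtz, ``Distributed games: From mechanisms to protocols,'' in \emph{Proc. AAAI}, 1999.

\bibitem{RT} L. Renou and T. Tomala, ``Mechanism design and communication networks,'' \emph{Theoretical Economics}, vol. 7, pp. 489--533, 2012.

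\bibitem{SP} J. Shneidman and D. C. Parkes, ``Specification faithfulness in networks with rational nodes,'' in \emph{Proc. PODC}, 2004.

\bibitem{PFP} A. Petcu, B. Faltings, and D. C. Parkes, ``M-DPOP: Faithful distributed implementation of efficient social choice problems,'' \emph{J. Artificial Intelligence Research}, vol. 32, 2008.

\bibitem{CW} Z. Chen and Y. Wang, ``Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees,'' arXiv:2603.27962, 2026.

\bibitem{CR} J. Cr\'emer and M. H. Riordan, ``On governing multilateral transactions with bilateral contracts,'' \emph{RAND J. Economics}, vol. 18, 1987.

\bibitem{Watson} J. Watson, ``Contractual chains,'' \emph{Econometrica}, vol. 92, pp. 1735--1774, 2024.

\bibitem{DM} V. Dequiedt and D. Martimort, ``Mechanism design with private communication,'' GAEL Working Paper 2007-03, 2007.

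\bibitem{AL} M. Akbarpour and S. Li, ``Credible auctions: A trilemma,'' \emph{Econometrica}, vol. 88, 2020.

\bibitem{GL} J. Green and J.-J. Laffont, ``Characterization of satisfactory mechanisms for the revelation of preferences for public goods,'' \emph{Econometrica}, vol. 45, 1977.

\bibitem{Holm} B. Holmstr\"om, ``Groves' scheme on restricted domains,'' \emph{Econometrica}, vol. 47, 1979.

\bibitem{Walker} M. Walker, ``On the nonexistence of a dominant strategy mechanism for making optimal public decisions,'' \emph{Econometrica}, vol. 48, 1980.

\bibitem{GrLo} T. Groves and M. Loeb, ``Incentives and public inputs,'' \emph{J. Public Economics}, vol. 4, 1975.

\bibitem{FLM} M. J. Fischer, N. A. Lynch, and M. Merritt, ``Easy impossibility proofs for distributed consensus problems,'' \emph{Distributed Computing}, vol. 1, 1986.

\bibitem{GoLi} S. Goldwasser and Y. Lindell, ``Secure multi-party computation without agreement,'' \emph{J. Cryptology}, vol. 18, 2005.

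\bibitem{RS} T. J. Rivlin and R. J. Sibner, ``The degree of approximation of certain functions of two variables by a sum of functions of one variable,'' \emph{American Mathematical Monthly}, vol. 72, 1965.

\bibitem{Bailey} M. J. Bailey, ``The demand revealing process: To distribute the surplus,'' \emph{Public Choice}, vol. 91, 1997.

\end{thebibliography}
\end{document}
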